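# The Exact Cost of Pooling in Amortized Gaussian Process Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pooled neural process encodes each observation separately, aggregates the codes, and predicts from the aggregate. We determine how closely any such model can match a Gaussian process (GP) posterior on high-dimensional inputs. The encoder, the order-independent aggregator and the decoder are arbitrary, and only the number of bits in the aggregate is limited. For dot-product kernels on the $m$-dimensional hypercube, the smallest predictive Kullback–Leibler (KL) divergence follows an explicit staircase in this number, and polynomial moments attain every step. With $n$ observations and $N$ learnable kernel features, the representation dimension needed for vanishing KL is $\min\{N^2,nm\}$ up to logarithmic factors. The model must therefore be as wide as the Gram matrix or as the dataset itself. For logistic GP classification the threshold is $nm$ at every polynomial sample size $n\gg m$. In contrast, for polynomial-kernel regression with $n\gg N$, two rounds of pooling of width $O(N)$ suffice. All the lower bounds come from one theorem, valid for general kernels and likelihoods, that limits the Fisher information of a pooled summary.

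## 1 Introduction

Conditioning a Gaussian process on $n$ observations couples all of them through a kernel matrix. A neural process (Garnelo et al., 2018a,b) avoids this coupling. It encodes the observations one at a time, averages the codes into a vector of length $d$, and discards the data. The basic design question is how large $d$ must be, and how much is lost when it is smaller.

Young (2026a) studies this loss through upper bounds for Mercer-feature encoders and linear decoders. That paper recommends pooling second-order features, on the basis of a parameter count. It leaves open matching lower bounds, and whether attention can do the work of the second-order features. Second-order pooling of $N$ features is itself mean pooling, at width of order $N^2$. So is a sparse variational GP with $N$ fixed inducing points (Titsias, 2009). The underlying question is whether a learned nonlinear encoder can avoid the square.

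Existing lower bounds do not decide this. Wagstaff et al. (2019) treat exact representation of set functions, and Wehenkel et al. (2026) treat exact sufficiency. Young (2026b) counts $\Omega(N^2)$ coordinates for representing least squares exactly, and states an approximation bound for $d<n$ at fixed locations under an isotropy condition. Zweig and Bruna (2022) prove an exponential width separation for a specially constructed target and analytic activations. Quadratic memory bounds for streaming regression concern worst-case data (Dagan et al., 2019) or vanishing noise (Sharan et al., 2019; OpenAI, 2026). With fixed noise and $n\gg N$, stochastic gradient descent is already efficient with $O(N)$ numbers of memory. A lower bound for pooling must therefore use its order independence.

We prove such a bound and show that it is sharp. Our contributions are: (i) a bound on the Fisher information of every pooled summary, for general kernels, input distributions and likelihoods (Theorem 1); (ii) the asymptotically optimal predictive KL for dot-product kernel regression, and the resulting threshold $\min\{N^2,nm\}$ (Theorem 2 and Corollary 1); (iii) the corresponding law for logistic classification, where the context cannot be compressed by more than a polylogarithmic factor (Theorem 3); and (iv) a quadratic separation between one and two rounds of pooling (Proposition 1).

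## 2 Setup

### 2.1 Gaussian Process

Let $\mu$ be a distribution on a standard Borel space $\mathcal X$. Let $f\sim\mathcal{GP}(0,k)$ be jointly measurable, with $k(x,x)=1$. Given $f$, the context $C=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d., with $x_i\sim\mu$ and $y_i\sim p(\cdot\mid f(x_i))$. The target is $f_*=f(x_*)$ at an independent location $x_*\sim\mu$.

Let $\varphi$ be the standard normal density. Then $(f(x_i),y_i)$ has density $\pi(t,y)=\varphi(t)p(y\mid t)$.

**Assumption 1.** The label space is $\mathbb R$ with Lebesgue measure, or is finite with counting measure. The likelihood $p(y\mid t)$ is positive, jointly continuous, and continuously differentiable in $t$. Its score $s(t,y)=\partial_t\log p(y\mid t)$ satisfies $\mathbb E_\pi[s\mid t]=0$ and $I:=\mathbb E_\pi s^2<\infty$.

We write $a\ll b$ for $a/b\to0$. The letters $c$ and $K$ denote positive constants that may change between lines.

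### 2.2 Pooled Neural Process

**Definition 1 (Pooled Neural Process).** A *pooled summary with $B$ bits* is a measurable map $S$ from multisets of at most $n$ context points to a set of at most $2^B$ values, such that
$$S(C'\uplus C'')\ \text{ is a measurable function of }\ S(C')\ \text{ and }\ C''. \tag{1}$$
A *pooled neural process* is a pooled summary together with an arbitrary predictive density $q(\cdot\mid x_*,S(C))$.

Both parts may depend on $n$, $k$, $\mu$ and $p$, and neither has any computational restriction. Each context point may also carry an independent random tag for the encoder to use. Formally, the tag is a coordinate of $x$ on which the kernel does not depend.

*Mean pooling of width $d$* is the case $S(C)=\sum_i h(x_i,y_i)$, where $h$ has $d$ fixed-point coordinates of $O(\log n)$ bits each. It has $B=O(d\log n)$. Definition 1 also covers max pooling, softmax pooling with fixed learned queries (a ratio of two sums), and any latent variable sampled from the aggregate. Condition (1) is the order independence familiar from distributed aggregation (Feldman et al., 2010).

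**Remark 1.** Some limit on precision is needed, because one exact real sum can encode a whole discretized context (Zaheer et al., 2017). Our lower bounds still apply to stable real-valued networks. Suppose $h$ is polynomially bounded in $n$. Suppose also that the decoder is Gaussian, and that its mean, variance and inverse variance are bounded and Lipschitz with polynomial constants. Then rounding $h$ to $O(\log n)$ bits changes the risks below by less than any prescribed power of $1/n$.

### 2.3 Predictive KL Divergence

Let $p_{\mathrm{GP}}(\cdot\mid x_*,C)$ be the exact posterior of $f_*$. Define
$$\mathcal K^*(B)=\inf\ \mathbb E\,\mathrm{KL}(p_{\mathrm{GP}}\,\|\,q),\qquad \mathcal R^*(B)=\inf\ \mathbb E\big(f_*-\mathbb E[f_*\mid x_*,S]\big)^2,$$
with infima over all pooled neural processes with $B$ bits.

Write $\mathcal H$ for differential entropy, and define $V_n$ by $\mathcal H(f_*\mid x_*,C)=\frac12\log(2\pi eV_n)$. With Gaussian noise, $V_n$ is the geometric mean of the GP predictive variance. In general,
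$$\mathbb E\,\mathrm{KL}(p_{\mathrm{GP}}\,\|\,q)=\mathbb E[-\log q(f_*\mid x_*,S)]-\tfrac12\log(2\pi eV_n).$$
We use two consequences of this identity and of the maximum entropy property of the Gaussian.

- **(U)** If a predictor $\hat f$ has mean squared error at most $R$, then $V_n\le R$, and the decoder $\mathcal N(\hat f(x_*),R)$ has expected KL at most $\frac12\log(R/V_n)$.
- **(L)** If $\mathcal H(f_*\mid x_*,S)\ge\frac12\log(2\pi eR)$, then every predictor based on $S$ has mean squared error at least $R$, and every decoder has expected KL at least $\frac12\log(R/V_n)$.

## 3 The Information in a Pooled Summary

Let $\Phi:\mathcal X\to\mathbb R^N$ be measurable with $\|\Phi(x)\|=1$. The information in $S$ about perturbations of $f$ along the coordinates of $\Phi$ is
$$J(S,\Phi)=\mathbb E\,\Big\|\mathbb E\Big[\sum_{i=1}^n\Phi(x_i)\,s(f(x_i),y_i)\ \Big|\ f,S(C)\Big]\Big\|^2.$$
This is the trace of the Fisher information matrix of $S$, averaged over the prior. For the full context it equals $nI$.

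**Definition 2 (Polynomial Information).** For $j\ge1$, let $\mathcal P_j\subset L^2(\pi)$ consist of the functions that are, for almost every $y$, polynomials in $t$ of degree less than $j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j$, and set $I_j=\mathbb E_\pi(\Pi_js)^2$.

For example, if $y=\sqrt\kappa\,t+\mathcal N(0,\sigma^2)$, then $\Pi_1s=\mathbb E[s\mid y]=\sqrt\kappa\,y/(\sigma^2+\kappa)$. Hence
$$I_1=\frac{\kappa}{\sigma^2+\kappa},\qquad I_2=I=\frac{\kappa}{\sigma^2}. \tag{2}$$

**Theorem 1 (Pooling Bound).** *Fix a likelihood satisfying Assumption 1, an integer $j\ge1$, and $\varepsilon>0$. There are $n_0,c_0>0$, depending only on these, with the following property. Let $(\mathcal X,\mu,k,\Phi)$ be arbitrary, put $Q(x,x')=k(x,x')^j\langle\Phi(x),\Phi(x')\rangle$, and let $D,\Lambda>0$ satisfy*
$$\sup_x\ \mathbb E_{x'\sim\mu}\big[Q(x,x')^2e^{\Lambda|Q(x,x')|}\big]\le\frac1D. \tag{3}$$
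*If $n\ge n_0$ and*
$$B+\log n\le c_0\min\Big\{\frac{D}{(\log n)^{2j}},\ \frac{n\Lambda}{(\log n)^j}\Big\}, \tag{4}$$
*then every pooled summary with $B$ bits satisfies $J(S,\Phi)\le n(I_j+\varepsilon)$.*

*Proof sketch.* Write $f=f_0+\tau\xi$ for independent Gaussian processes, with $\tau$ of order $(\log n)^{-1/2}$. We mark a random part of the context so that, given $f_0$, the marked points are essentially independent of $\xi$. Gaussian integration by parts expresses the contribution of $s-\Pi_js$ through a sum over the marked points, with weights $\mathrm{He}_j(\xi(x_i))\Phi(x_i)$. By (1), we may reveal all unmarked points and keep only the summary of the marked ones. That summary was formed without knowledge of $\xi$. The random weights have covariance kernel proportional to $Q$, so they are spread over about $D$ directions, and $B\ll D$ bits cannot predict the sum. The full proof is in Appendix A.1. ∎

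**Remark 2.** Since $|Q|\le1$, condition (3) always holds with $\Lambda=1$ and $1/D=e\sup_x\mathbb E_{x'}Q^2$. Thus $D$ is an effective dimension of the *product* kernel $Q$, and it can be far larger than $N$. By (2), when $j=1$ the theorem says that a small summary suffers the signal variance as additional noise.

## 4 Exact Predictive KL

From now on $\mathcal X=\{\pm1\}^m$, the measure $\mu$ is uniform, and $m\to\infty$. The kernel is
$$k(x,x')=\sum_{a\ge0}b_au^a,\qquad u=\frac{\langle x,x'\rangle}{m},$$
with fixed coefficients $b_a\ge0$ that sum to one. The squared-exponential kernel $\exp(-\|x-x'\|^2/(2\ell^2m))$ has this form, with every $b_a>0$.

### 4.1 Regression

Let $y_i=f(x_i)+\epsilon_i$ with $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma^2>0$ fixed.

**Assumption 2.** Fix $\nu\ge1$ with $b_\nu>0$, and let $N=\binom m\nu$. One of the following holds:

- **(A)** $n/N\to\gamma\in(0,\infty)$.
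- **(B)** $b_a=0$ for all $a>\nu$, $n\gg N$, and $\log n=O(\log m)$.

Define
$$\sigma_r^2=\sigma^2+\sum_{a>r}b_a,\qquad R_r=\sum_{a>\nu}b_a+\Big(\frac1{b_\nu}+\frac{n}{N\sigma_r^2}\Big)^{-1}.$$

**Theorem 2 (Regression Staircase).** *Under Assumption 2, fix an integer $0\le r<\nu$.*

*(a) If $B\ll\min\{m^{\nu+r+1},nm\}/\log^2m$, then*
$$\mathcal R^*(B)\ge(1+o(1))R_r,\qquad \mathcal K^*(B)\ge\tfrac12\log(R_r/V_n)+o(1).$$

*(b) If in addition $B\gg m^{\nu+r}\log m$, both bounds are equalities. Mean pooling of width $O(m^{\nu+r})$ attains them.*

*(c) In regime (A), $\liminf R_0/V_n>1$. In regime (B), $V_n=(1+o(1))\sigma^2N/n$, so under the conditions of (b),*
$$\mathcal K^*(B)\ \longrightarrow\ \frac12\log\Big(1+\frac{\sum_{a>r}b_a}{\sigma^2}\Big).$$

*Proof sketch.* Condition on the part of $f$ with kernel $\sum_{a\le r}b_au^a$, and apply Theorem 1 with $j=1$ to the remainder. For the eigenfunctions of degree $\nu$, condition (3) holds with $D\asymp m^{\nu+r+1}$ and $\Lambda\asymp m$. An entropic van Trees inequality then gives (a). For (b), location moments of degree at most $\nu+r$ let the decoder remove the interference from degrees at most $r$. Part (c) follows by comparing the GP with a sequential estimator. The full proof is in Appendix A.3. ∎

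**Corollary 1 (Width Threshold).** *Under Assumption 2, let $W=\min\{N^2,nm\}$. Mean pooling of width $O(W)$ achieves expected KL tending to zero. If $B\ll W/\log^2m$, then $\liminf\mathcal K^*(B)>0$. In particular, mean pooling of width $d\ll W/\log^3m$ cannot achieve vanishing KL.*

The proof is in Appendix A.4. For the squared-exponential kernel and $n\sim\gamma\binom m\nu$, the threshold is of order $nm$, the size of the raw context. Table 1 shows the staircase for a cubic kernel.

**Table 1.** Limits given by Theorem 2 and Corollary 1 for $k=(u+u^2+u^3)/3$, $\sigma^2=1/3$, $n=m^5$ and width $d=m^w$.

| Width exponent | Best squared error relative to the GP | Best KL |
|---|---|---|
| $3<w<4$ | $4$ | $\frac12\log4$ |
| $4<w<5$ | $3$ | $\frac12\log3$ |
| $5<w<6$ | $2$ | $\frac12\log2$ |
| $w>6$ | $1$ | $0$ |

**Remark 3.** In kernel regression, degrees that the *sample* cannot resolve act as noise (Ghorbani et al., 2021; Xiao et al., 2022). Here the degrees $r<a\le\nu$ act as noise even when the sample resolves them. For the linear kernel, the step $r=0$ is attained by $\sum_iy_ix_i$, which is one gradient step. Mahankali et al. (2024) proved such a predictor optimal for one layer of linear attention. On the hypercube, Theorem 2 makes it asymptotically optimal among all pooled models with $B\ll m^2/\log^2m$.

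### 4.2 Classification

Let $k=u$, and let $y\in\{0,1\}$ with $p(1\mid t)=\rho(t)=1/(1+e^{-t})$. The score $y-\rho(t)$ is not a polynomial in $t$, and it is correlated with $y$. Hence $0<I_j<I$ for every $j$.

**Theorem 3 (Classification Staircase).** *Let $n\gg m$ and $\log n=O(\log m)$, and fix $j\ge1$. If $B\ll\min\{m^{j+1},nm\}/(\log m)^{2j}$, then*
$$\mathcal R^*(B)\ge(1+o(1))\frac{m}{nI_j},\qquad \mathcal K^*(B)\ge\frac12\log\frac I{I_j}+o(1).$$
*If in addition $B\gg m^j\log m$, both bounds are equalities. Mean pooling of moments of degree at most $j$, with width $O(m^j)$, attains them.*

*Proof sketch.* Apply Theorem 1 with $Q=u^{j+1}$. For the upper bound, correct a pilot estimate by one scoring step that uses $\Pi_js$ in place of $s$. The full proof is in Appendix A.5. ∎

**Remark 4.** Choose $j$ with $n\le m^j$. Theorem 3 then rules out vanishing KL for every $B\ll nm/(\log m)^{2j}$, whereas $O(nm)$ bits hold the entire context. Huggins et al. (2017) proposed polynomial moments as approximate sufficient statistics for logistic regression. On every step of the staircase, no other pooled summary improves on them.

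### 4.3 A Second Round of Pooling

**Proposition 1 (Two Rounds Suffice).** *In regime (B), suppose that a first pooled vector is passed back to the encoder before a second pooling. Then two rounds of mean pooling, each of width $(1+o(1))N$, achieve expected KL tending to zero.*

The construction takes two gradient steps, as in work on transformers by von Oswald et al. (2023) and Kang et al. (2026). The proof is in Appendix A.6. When $nm\ge N^2$, Corollary 1 shows that a single round needs nearly quadratic width for the same task.

## 5 Discussion

Let $\hat G$ be the empirical Gram matrix of the kernel eigenfunctions, and let $\theta$ be the coefficient vector of $f$. First-order moments contain the error $(\hat G-\mathrm{Id})\theta$, which the GP cancels. Only one matrix–vector product is needed to cancel it. However, a pooled encoder does not know $\theta$ when it sees a point, so it must prepare for every $\theta$. Theorem 1 shows that nonlinear encoding offers no way around this.

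This justifies the second-order recommendation of Young (2026a), for a different reason from the one given there. The cost of first-order pooling is of constant order, and it lies in the predictive mean. The optimal decoders in Theorems 2 and 3 report a constant variance.

The question about attention also has an answer in regime (B). Passing a mean back to all context points is self-attention with uniform weights. By Proposition 1, one such layer before pooling removes the cost without storing any second-order moments.

Several limits of scope should be noted. Theorem 1 is general, but the matching constructions are proved only on the hypercube. High dimension matters, since Fourier features of low-dimensional stationary kernels have a Toeplitz Gram matrix with only $O(N)$ distinct entries (Greengard et al., 2022). Our KL concerns the latent value $f_*$, so in regime (B) and in Theorem 3 it measures a ratio of two vanishing risks. Cross-attention from the target keeps the whole context and is not constrained by our bounds. The shape of the transitions between steps remains open.

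## A Proofs

### A.1 Proof of Theorem 1 (Pooling Bound)

We first bound how much of a high-dimensional sum a short message can predict. The change of measure below is the one used by Russo and Zou (2016). Related bounds on the Fisher information of quantized data appear in Barnes et al. (2020).

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d., and let $\Psi$ be a bounded map into a Hilbert space. Suppose that $\tilde Q(\zeta,\zeta')=\langle\Psi(\zeta),\Psi(\zeta')\rangle$ satisfies (3), with the law of $\zeta_1$ in place of $\mu$. Put $Y=\sum_i(\Psi(\zeta_i)-\mathbb E\Psi)$. If $T$ is a function of $(\zeta_i)$ with at most $e^\beta$ values, where $\beta>0$, then*
$$\mathbb E\|\mathbb E[Y\mid T]\|^2\le n\sqrt{2\beta/D}+\beta/\Lambda.$$

*Proof.* Let $M=\mathbb E[Y\mid T]$, let $\zeta$ be an independent copy of $\zeta_1$, and take $0<t\le\Lambda$. Apply the Donsker–Varadhan inequality to the law of $(\zeta_i)$ given each value of $T$, and average. The entropy of $T$ is at most $\beta$, so
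$$t\,\mathbb E\|M\|^2=t\,\mathbb E\langle Y,M\rangle\le\beta+n\,\mathbb E_T\log\mathbb E_\zeta\, e^{t\langle\Psi(\zeta)-\mathbb E\Psi,\,M\rangle}.$$
The centering term contributes nothing, because $\mathbb EM=0$. Jensen's inequality, applied to the logarithm and then to the conditional expectation defining $M$, gives
$$t\,\mathbb E\|M\|^2\le\beta+n\log\mathbb E\,e^{t\langle\Psi(\zeta),Y\rangle}.$$
For fixed $\zeta$, the exponent is a sum of $n$ independent copies of $t(\tilde Q-\mathbb E\tilde Q)$, where $\tilde Q=\tilde Q(\zeta,\zeta_1)$. Moreover,
$$\log\mathbb E e^{t(\tilde Q-\mathbb E\tilde Q)}\le\mathbb E[e^{t\tilde Q}-1-t\tilde Q]\le\tfrac{t^2}2\,\mathbb E[\tilde Q^2e^{\Lambda|\tilde Q|}]\le\frac{t^2}{2D}.$$
Thus $\mathbb E\|M\|^2\le\beta/t+n^2t/(2D)$. Take $t=\min\{\Lambda,\sqrt{2\beta D}/n\}$. ∎

*Proof of Theorem 1.* For $w\in L^2(\pi)$, define
$$U(w)=\sum_i\Big(\Phi(x_i)w(f(x_i),y_i)-\mathbb E\big[\Phi(x_i)w(f(x_i),y_i)\mid f\big]\Big),\qquad |w|_S^2=\frac1n\,\mathbb E\big\|\mathbb E[U(w)\mid f,S]\big\|^2.$$
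Then $|\cdot|_S$ is a seminorm with $|w|_S\le\|w\|_{L^2(\pi)}$, and $J(S,\Phi)=n|s|_S^2$.

**Reduction to a derivative.** Consider the functions $\partial_t^jG/\pi$, where $G(t,y)$ is smooth and compactly supported. A function $\psi\in L^2(\pi)$ is orthogonal to all of them exactly when $\partial_t^j\psi=0$ in the sense of distributions, that is, when $\psi\in\mathcal P_j$. Hence $\mathcal P_j$ is closed, and these functions are dense in $\mathcal P_j^\perp$.

Given $\delta>0$, we can therefore fix a nonzero $G$ such that $w=\partial_t^jG/\pi$ satisfies
$$\|s-w\|_{L^2(\pi)}\le\sqrt{I_j}+\delta. \tag{5}$$
All constants and $o(1)$ terms below depend only on $G$, $p$ and $j$. It remains to show that $|w|_S$ is small.

**Splitting the prior.** Put $L=\sqrt{8\log n}$ and $\tau=1/L$, so that $\mathbb P(|\mathcal N(0,1)|>L)\le2n^{-4}$. Write
$$f=f_0+\tau\xi,\qquad f_0\sim\mathcal{GP}(0,(1-\tau^2)k),\qquad \xi\sim\mathcal{GP}(0,k),$$
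with $f_0$ and $\xi$ independent. The context depends on them only through $f$.

Let $\varphi_0$ be the $\mathcal N(0,1-\tau^2)$ density. The process $\xi-\tau f$ is independent of $f$. So, given $f$, the variable $\xi(x)$ has density
$$v\mapsto\varphi(v)\,\varphi_0(t-\tau v)/\varphi(t),\qquad t=f(x). \tag{6}$$

Let $\mathrm{He}_j$ be the monic Hermite polynomial, and put $\eta(v)=\mathrm{He}_j(v)\mathbf 1\{|v|\le L\}$. Define
$$w_n(t,y)=\frac{(-\tau)^{-j}}{\pi(t,y)}\int\eta(v)\varphi(v)\,G(t-\tau v,y)\,dv.$$
Integration by parts gives
$$\int\mathrm{He}_j(v)\varphi(v)G(t-\tau v,y)\,dv=(-\tau)^j\int\varphi(v)\,\partial_t^jG(t-\tau v,y)\,dv.$$
Replacing $\mathrm{He}_j$ by $\eta$ changes the left side by $O(n^{-2})$. Thus $\pi w_n\to\pi w$ uniformly. Since $\tau L=1$, these functions are all supported in one compact set, on which $\pi$ is bounded below. Therefore
$$\|w_n-w\|_{L^2(\pi)}\to0. \tag{7}$$

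**Marking the context.** Let $\Omega$ be the support of $G$, and put
$$p_0=\min\{p(y\mid t+v):(t,y)\in\Omega,\ |v|\le1\}>0.$$
Given $(f_0,\xi,C)$, mark each point $i$ independently with probability
$$\frac{p_0\,\mathbf 1_\Omega(f_0(x_i),y_i)\,\mathbf 1\{|\xi(x_i)|\le L\}}{p(y_i\mid f(x_i))}\le1.$$
Set $\zeta_i=(x_i,y_i)$ if $i$ is marked, and $\zeta_i=\varnothing$ otherwise. Given $(f_0,\xi)$, the $\zeta_i$ are i.i.d. Away from $\varnothing$, their law is
$$p_0\,\mathbf 1_\Omega(f_0(x),y)\,\mathbf 1\{|\xi(x)|\le L\}\,\mu(dx)\,dy. \tag{8}$$

Define
$$g(x,y)=\frac{G(f_0(x),y)}{p_0\,\varphi_0(f_0(x))},\qquad \Psi(x,y)=\Phi(x)\,\eta(\xi(x))\,g(x,y),\qquad \Psi(\varnothing)=0,$$
and let $Y=\sum_i(\Psi(\zeta_i)-\mathbb E[\Psi(\zeta_i)\mid f_0,\xi])$. Note that $|g|\le K$.

Averaging first over the mark and then with (6) gives
$$\mathbb E[\Psi(\zeta_i)\mid f,C]=(-\tau)^j\,\Phi(x_i)\,w_n(f(x_i),y_i).$$
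Since $C$ is independent of $(f_0,\xi)$ given $f$, the centering term in $Y$ averages to $\mathbb E[\Psi(\zeta_i)\mid f]$. Consequently,
$$\mathbb E[Y\mid f,C]=(-\tau)^j\,U(w_n). \tag{9}$$

**Using order independence.** Let $A$ be the set of marked indices, let $C_A$ be the multiset of marked points, and put $T=(|A|,S(C_A))$. Then $T$ has at most $e^\beta$ values, where $\beta=B\log2+\log(n+1)$. By (1), the pair $(f,S(C))$ is determined by
$$\mathcal F=\big(f_0,\ \xi,\ A,\ T,\ (x_i,y_i)_{i\notin A}\big).$$
Given $(f_0,\xi,A)$, the marked points are i.i.d. with a law that does not depend on $A$, and they are independent of the unmarked points. Hence $\mathbb E[Y\mid\mathcal F]=\mathbb E[Y\mid f_0,\xi,T]$. Equation (9) and Jensen's inequality give
$$n\tau^{2j}|w_n|_S^2=\mathbb E\|\mathbb E[Y\mid f,S]\|^2\le\mathbb E\|\mathbb E[Y\mid f_0,\xi,T]\|^2. \tag{10}$$

**Removing the truncation.** Given $(f_0,\xi)$, let $\zeta_i'$ be i.i.d. with the law obtained from (8) by deleting the factor $\mathbf 1\{|\xi(x)|\le L\}$, with the remaining mass on $\varnothing$. This is a probability law because $p_0\mathbf 1_\Omega(t,y)\le p(y\mid t)$. It depends only on $f_0$. We can couple the two samples so that they differ with probability at most $n\,\mathbb E\,\mu\{|\xi|>L\}\le2n^{-3}$.

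Let $Y^\flat$ and $T'$ be $Y$ and $T$ evaluated on $(\zeta_i')$. Both $Y$ and $Y^\flat$ have norm at most $K_n=KnL^j$. For any random element $Z$,
$$\mathbb E\|\mathbb E[Y\mid Z]\|^2=\max_{\|F\|\le K_n}\mathbb E\big[2\langle Y,F(Z)\rangle-\|F(Z)\|^2\big].$$
The integrand lies in $[-3K_n^2,K_n^2]$. So replacing $(Y,T)$ by $(Y^\flat,T')$ changes the right side of (10) by at most $8K_n^2n^{-3}=O(1)$.

Now let $\Psi'$ be $\Psi$ with $\eta$ replaced by $\mathrm{He}_j$, and put
$$Y'=\sum_i\big(\Psi'(\zeta_i')-\mathbb E[\Psi'(\zeta_i')\mid f_0,\xi]\big).$$
Since $\Psi$ vanishes where $|\xi|>L$, the variables $\Psi(\zeta_i)$ and $\Psi(\zeta_i')$ have the same mean given $(f_0,\xi)$. So $Y'-Y^\flat$ is conditionally a centered i.i.d. sum, and
$$\mathbb E\|Y'-Y^\flat\|^2\le Kn\int_{|v|>L}\mathrm{He}_j(v)^2\varphi(v)\,dv=O(1).$$
Combining these estimates,
$$n\tau^{2j}|w_n|_S^2\le2\,\mathbb E\|\mathbb E[Y'\mid f_0,\xi,T']\|^2+O(1). \tag{11}$$

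**Averaging over $\xi$.** Fix $f_0$. The sample $(\zeta_i')$ and its function $T'$ are then independent of $\xi$. Regard $\Psi'(x,y)$ as an element of the Hilbert space of square-integrable $\mathbb R^N$-valued functions of $\xi$. The identity $\mathbb E[\mathrm{He}_j(\xi(x))\mathrm{He}_j(\xi(x'))]=j!\,k(x,x')^j$ gives
$$\langle\Psi'(x,y),\Psi'(x',y')\rangle=j!\,Q(x,x')\,g(x,y)\,g(x',y').$$
This is at most $K|Q(x,x')|$ in absolute value. Away from $\varnothing$, the $x$-marginal of $\zeta_1'$ is at most $\mu$. So Lemma 1 applies to $\Psi'/\sqrt K$.

By Fubini's theorem, the Hilbert-valued conditional expectation of $Y'$ given $T'$ is the function $\xi\mapsto\mathbb E[Y'\mid f_0,\xi,T']$. Thus (11) gives
$$|w_n|_S^2\le K(\log n)^j\Big(\sqrt{\beta/D}+\frac{\beta}{n\Lambda}+\frac1n\Big).$$
Under (4), this is at most $K(\sqrt{c_0}+c_0)+o(1)$. Together with (5) and (7), it shows that $|s|_S\le\sqrt{I_j}+3\delta$ when $c_0$ is small and $n$ is large. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

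### A.2 Two Lemmas on the Hypercube

For $\alpha\subseteq[m]$, let $e_\alpha(x)=\prod_{i\in\alpha}x_i$. Put $N_a=\binom ma$ and $\Phi_a=N_a^{-1/2}(e_\alpha)_{|\alpha|=a}$.

The power $u^l$ is the average of $\prod_{v=1}^lx_{i_v}x'_{i_v}$ over independent uniform indices $i_1,\dots,i_l$. Therefore
$$k(x,x')=\sum_a\bar b_a\langle\Phi_a(x),\Phi_a(x')\rangle,\qquad \bar b_a=\sum_lb_l\,\mathbb P(\text{exactly $a$ indices occur an odd number of times among } i_1,\dots,i_l).$$
The $\bar b_a$ sum to one, and $\bar b_a\to b_a$ for fixed $a$ by dominated convergence. If $k$ has degree $\nu$, then $\bar b_a=0$ for $a>\nu$. We can write $f=\sum_\alpha\theta_\alpha e_\alpha$ with independent $\theta_\alpha\sim\mathcal N(0,\lambda_{|\alpha|})$, where $\lambda_a=\bar b_a/N_a$.

**Lemma 2.** *Fix $\nu,l\ge1$. If $|Q(x,x')|\le|u|^l\,|\langle\Phi_\nu(x),\Phi_\nu(x')\rangle|$, then (3) holds with $D=cm^{\nu+l}$ and $\Lambda=cm$.*

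*Proof.* The quantity $N_\nu\langle\Phi_\nu(x),\Phi_\nu(x')\rangle$ is the $\nu$-th elementary symmetric polynomial of the signs $x_ix_i'$. Their $a$-th power sum is $mu$ for odd $a$ and $m$ for even $a$. In both cases it is at most $(m|u|+\sqrt m)^a$ in absolute value. Newton's identities then give
$$|Q|\le K(|u|+m^{-1/2})^{\nu+l}.$$
Since $\nu+l\ge2$ and $|u|\le1$, we also have $m|Q|\le K(mu^2+1)$. For every $x$, the variable $\sqrt m\,u$ is a normalized Rademacher sum, so $\mathbb Ee^{mu^2/4}\le\sqrt2$. For small $c$, Cauchy–Schwarz gives $\mathbb E[Q^2e^{cm|Q|}]\le Km^{-\nu-l}$. ∎

The next lemma adapts Efroimovich's entropic form of the van Trees inequality (see Aras et al., 2019). It uses the inequality of Stam (1959): an absolutely continuous density on $\mathbb R$ with Fisher information $F<\infty$ has entropy at least $\frac12\log(2\pi e/F)$.

**Lemma 3.** *Take the Gaussian or logistic likelihood. Let $S$ be a pooled summary or the full context, and put $J_a=J(S,\Phi_a)$. Then $\mathcal H(f_*\mid x_*,S)\ge\frac12\log(2\pi eR)$, where*
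$$R=\sum_{a:\ \bar b_a>0}\Big(\frac1{\bar b_a}+\frac{J_a}{N_a}\Big)^{-1}.$$

*Proof.* Let $c_a$ be the $a$-th summand divided by $R$. For fixed $x$, put $g_x=\sum_ac_a\langle\Phi_a(x),\Phi_a(\cdot)\rangle$. Then $g_x(x)=1$, and the squared Cameron–Martin norm of $g_x$ is $\kappa_0=\sum_ac_a^2/\bar b_a$. Decompose $f=\vartheta g_x+f^\perp$, with $\vartheta\sim\mathcal N(0,1/\kappa_0)$ independent of $f^\perp$. Conditioning reduces entropy, so
$$\mathcal H(f(x)\mid S)\ge\mathcal H(\vartheta\mid S,f^\perp).$$

Let $Z_a=\mathbb E[\sum_i\Phi_a(x_i)s(f(x_i),y_i)\mid f,S]$. For both likelihoods we may differentiate under the integral sign. The conditional density of $\vartheta$ given $(S,f^\perp)$ therefore has logarithmic derivative
$$-\kappa_0\vartheta+\sum_ac_a\langle\Phi_a(x),Z_a\rangle.$$
The two terms are uncorrelated, because $\mathbb E[Z_a\mid f]=0$. By orthonormality of the $e_\alpha$, the mean square of this derivative, averaged over $x$, is
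$$\sum_ac_a^2\Big(\frac1{\bar b_a}+\frac{J_a}{N_a}\Big)=\frac1R.$$
Apply Stam's inequality to each conditional density, and then Jensen's inequality. ∎

### A.3 Proof of Theorem 2 (Regression Staircase)

**Lower bound.** Let $\kappa=\sum_{a>r}b_a\ge b_\nu>0$. Write $f=f'+\sqrt\kappa f''$ for independent GPs with kernels $\sum_{a\le r}b_au^a$ and $k''=\kappa^{-1}\sum_{a>r}b_au^a$. Then $k''(x,x)=1$ and $|k''|\le|u|^{r+1}$.

Given $f'$, the map $S$ is a pooled summary of the shifted points $(x_i,y_i-f'(x_i))$. Their labels are $\sqrt\kappa f''(x_i)+\epsilon_i$, and their score with respect to $f''$ is $\sqrt\kappa$ times the original score. Apply Theorem 1 to $k''$, with $j=1$ and $\Phi=\Phi_\nu$. Lemma 2 gives $D=cm^{\nu+r+1}$ and $\Lambda=cm$. Since $\log n\asymp\log m$, condition (4) eventually holds for every $c_0$. Conditioning on $f'$ can only increase $J_\nu$, so (2) yields
$$J_\nu\le n\big(\sigma_r^{-2}+o(1)\big),$$
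uniformly over summaries.

We also have $J_a\le n/\sigma^2$ for every $a$. In regime (A), this gives $J_a/N_a\to0$ for each fixed $a>\nu$. By Fatou's lemma, the terms $a>\nu$ in Lemma 3 contribute at least $\sum_{a>\nu}b_a-o(1)$. In regime (B) we use only the term $a=\nu$. In both regimes $R\ge(1-o(1))R_r$, and (L) proves (a).

**Rounding.** Every regression predictor that we implement by pooling is linear in the labels, with coefficients bounded by a fixed power of $n$. Clip the labels to $[-n,n]$ and round them to multiples of $n^{-K}$, for a large integer $K$. This changes the predictions by $o(1/n)$ in $L^2$, and gives features with $O(\log n)$ bits. We may therefore analyze the unrounded predictors.

**Upper bound.** Pool the statistics
$$v_\alpha=\frac1n\sum_iy_ie_\alpha(x_i)\quad(|\alpha|\le\nu),\qquad \frac1n\sum_ie_\alpha(x_i)\quad(|\alpha|\le\nu+r).$$
There are $O(m^{\nu+r})$ of them. Since $e_\alpha e_{\alpha'}=e_{\alpha\triangle\alpha'}$, they determine the matrix
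$$\hat G_{\alpha\alpha'}=\frac1n\sum_ie_\alpha(x_i)e_{\alpha'}(x_i),\qquad |\alpha|=\nu,\quad |\alpha'|\le r.$$
Set $\hat\theta_\alpha=v_\alpha$ for $|\alpha|<\nu$, and $\hat\theta_\alpha=0$ for $|\alpha|>\nu$. For $|\alpha|=\nu$, set
$$\hat\theta_\alpha=\frac{\lambda_\nu}{\lambda_\nu+\sigma_r^2/n}\Big(v_\alpha-\sum_{|\alpha'|\le r}\hat G_{\alpha\alpha'}v_{\alpha'}\Big). \tag{12}$$

The mean squared prediction error is $\sum_\alpha\mathbb E(\hat\theta_\alpha-\theta_\alpha)^2$. Degrees below $\nu$ contribute $O(m^{\nu-1}/n)=o(N/n)$. Degrees above $\nu$ contribute $\sum_{a>\nu}\bar b_a$. This is zero in regime (B), and tends to $\sum_{a>\nu}b_a$ in regime (A).

For degree $\nu$, first replace $v_{\alpha'}$ by $\theta_{\alpha'}$ in (12). The bracket becomes $\frac1n\sum_i(y_i-f_{\le r}(x_i))e_\alpha(x_i)$, where $f_{\le r}=\sum_{|\alpha'|\le r}\theta_{\alpha'}e_{\alpha'}$. Given $f$, it has mean $\theta_\alpha$. Its expected conditional variance is at most $(\sigma_r^2+o(1))/n$. After shrinkage, the total error in degree $\nu$ is at most
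$$(1+o(1))\Big(\frac1{b_\nu}+\frac n{N\sigma_r^2}\Big)^{-1}.$$

It remains to bound the effect of the replacement. Each $\hat G_{\alpha\alpha'}$ and each $v_{\alpha'}-\theta_{\alpha'}$ is, given $f$, a centered i.i.d. average, and has $L^4$ norm $O(n^{-1/2})$. By Cauchy–Schwarz,
$$\mathbb E\|\hat G(v-\theta)_{\le r}\|^2\le\mathbb E\big[\|\hat G\|_F^2\,\|(v-\theta)_{\le r}\|^2\big]=O(Nm^{2r}/n^2).$$
The two conditions on $B$ together force $n\gg m^{\nu+r-1}\ge m^{2r}$, so this is $o(N/n)$. Since $R_r\ge cN/n$, the total error is at most $(1+o(1))R_r$. Now (U) proves (b).

**The exact posterior.** We bound $V_n$ using a sequential estimator. Its error recursion is the discrete learning-curve approximation of Sollich and Halees (2002), which is exact for this estimator on the hypercube.

Let $\hat f_t=\sum_\alpha\hat\theta_{\alpha,t}e_\alpha$, starting from $\hat f_0=0$. Define the deterministic numbers
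$$E_{\alpha,t}=\mathbb E(\hat\theta_{\alpha,t}-\theta_\alpha)^2,\qquad w_t=\sigma^2+\sum_\alpha E_{\alpha,t},$$
and update by
$$\hat\theta_{\alpha,t+1}=\hat\theta_{\alpha,t}+\frac{E_{\alpha,t}}{w_t}\big(y_{t+1}-\hat f_t(x_{t+1})\big)e_\alpha(x_{t+1}).$$
Since $e_\alpha^2=1$, expanding the square gives $E_{\alpha,t+1}=E_{\alpha,t}-E_{\alpha,t}^2/w_t$. Hence $w_t\le1+\sigma^2$, and $1/E_{\alpha,t+1}\ge1/E_{\alpha,t}+1/w_t$ whenever $E_{\alpha,t}>0$. It follows that
$$w_t-\sigma^2\le\sum_{a:\ \bar b_a>0}\Big(\frac1{\bar b_a}+\frac1{N_a}\sum_{i<t}\frac1{w_i}\Big)^{-1}. \tag{13}$$
By (U), $V_n\le w_n-\sigma^2$.

Fix $\delta\in(0,1)$ and let $t\ge\delta n$. The inner sum in (13) is at least $\delta n/(1+\sigma^2)$, so the terms $a<\nu$ contribute $o(N/n)$.

In regime (A), this gives $w_t\le\sigma_0^2-c(\delta)+o(1)$, where
$$c(\delta)=b_\nu-\Big(\frac1{b_\nu}+\frac{\delta\gamma}{1+\sigma^2}\Big)^{-1}>0.$$
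Therefore
$$\liminf\frac1n\sum_{i<n}\frac1{w_i}\ge\int_0^1\frac{d\delta}{\sigma_0^2-c(\delta)}>\frac1{\sigma_0^2}.$$
Using (13) at $t=n$, we obtain $\limsup V_n<\lim R_0$.

In regime (B), it gives $w_t\le\sigma^2+o(1)$ for $t\ge\delta n$. Since $\delta$ is arbitrary, $\sum_{i<n}1/w_i\ge(1-o(1))n/\sigma^2$. Then (13) gives $V_n\le(1+o(1))\sigma^2N/n$. Lemma 3 with $S=C$ gives the reverse inequality. This proves (c). ∎

### A.4 Proof of Corollary 1 (Width Threshold)

**Lower bound.** In regime (A), $W\asymp nm\asymp m^{\nu+1}$, and we apply Theorem 2(a,c) with $r=0$. In regime (B), we apply it with $r=\nu-1$, which gives $\liminf\mathcal K^*(B)\ge\frac12\log(1+b_\nu/\sigma^2)$.

**Width $O(nm)$.** We use the power-sum encoding of Zaheer et al. (2017) over a finite field. Round the labels as above, and identify the possible context points with distinct elements of $\mathbb F_P$, for a prime $P>n$ with $\log P=O(m)$. On input $z$, the encoder outputs the binary digits of $z,z^2,\dots,z^n$ modulo $P$. This has width $O(nm)$. The pooled digits determine the first $n$ power sums of the context in $\mathbb F_P$, and Newton's identities recover the multiset.

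**Width $O(N^2)$.** In regime (B), the kernel has rank $O(N)$. The Gram matrix of its eigenfunctions and the moments $v_\alpha$ determine the posterior.

In both constructions the decoder outputs the GP posterior computed from the rounded labels. Its variance is exact, and is at least $(1+n/\sigma^2)^{-1}$. Its mean is accurate to $o(1/n)$ in $L^2$. Hence the expected KL tends to zero. ∎

### A.5 Proof of Theorem 3 (Classification Staircase)

Here $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,\mathrm{Id}/m)$.

**Lower bound.** We have $\bar b_1=1$, $\Phi_1=x/\sqrt m$ and $Q=u^{j+1}$. Theorem 1 and Lemma 2 give $J_1\le n(I_j+o(1))$. By Lemma 3, (L) applies with $R=(1-o(1))m/(nI_j)$. Lemma 3 with $S=C$ also gives $V_n\ge(1-o(1))m/(nI)$.

Now let $\psi$ be either $\Pi_js$ or $s$. Put $\omega(t)=\rho'(t)(\psi(t,1)-\psi(t,0))$, which is a bounded function. In both cases,
$$\bar I:=\mathbb E_\pi\psi^2=\mathbb E_\pi[\psi s]=\int\omega(t)\varphi(t)\,dt.$$
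We construct an estimator with $\mathbb E\|\hat\theta-\theta\|^2\le(1+o(1))m/(n\bar I)$. For $\psi=s$, this shows that $V_n=(1+o(1))m/(nI)$, which completes the KL lower bound. For $\psi=\Pi_js$, the estimator uses $O(m^j)$ pooled moments, and (U) gives the upper bounds.

**Pilot estimate.** Let $\mathbb B=\{\vartheta:\|\vartheta\|\le2\}$. We project the final estimate onto $\mathbb B$, so events whose probability is smaller than every power of $1/n$ can be ignored. In particular, we may assume $\theta\in\mathbb B$, in which case the projection does not increase the error.

Use the tags to put each point in a first group with probability $\delta=(m/n)^{1/4}$, and otherwise in a second group. Condition on the tags. We may assume that the group sizes satisfy $n_1\ge\delta n/2$ and $n_2\ge(1-2\delta)n$.

Let $F(\vartheta)=\mathbb E_x\log(1+e^{\langle\vartheta,x\rangle})$. Its Hessian is $H(\vartheta)=\mathbb E_x[\rho'(\langle\vartheta,x\rangle)xx^\top]$. For $\vartheta\in\mathbb B$ and a unit vector $z$, Cauchy–Schwarz and Chebyshev's inequality give
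$$\mathbb E\big[\langle z,x\rangle^2\,\mathbf 1\{|\langle\vartheta,x\rangle|>8\}\big]\le\sqrt3/4.$$
Hence $H\succeq c\,\mathrm{Id}$ on $\mathbb B$.

Let $v$ be the average of $y_ix_i$ over the first group, so that $\mathbb E[v\mid\theta]=\nabla F(\theta)$. Let $\tilde\theta$ minimize $F(\vartheta)-\langle\vartheta,v\rangle$ over $\mathbb B$. Strong convexity gives $c\|\tilde\theta-\theta\|\le\|v-\nabla F(\theta)\|$. Since $\|y_ix_i\|^2\le m$, for $\theta\in\mathbb B$ we obtain
$$\mathbb E\big[\|\tilde\theta-\theta\|^4\mid\theta\big]\le K(m/n_1)^2=o(m/n). \tag{14}$$

**Correction.** Define
$$\Gamma=\mathbb E_x[\omega(\langle\tilde\theta,x\rangle)xx^\top]-\bar I\,\mathrm{Id},\qquad \Xi(x,y)=\frac1{\bar I}\Big(\psi(\langle\tilde\theta,x\rangle,y)\,x-\Gamma H(\tilde\theta)^{-1}yx\Big).$$
Let $M(\vartheta)$ be the mean of $\Xi$ when the true parameter is $\vartheta$, with $\tilde\theta$ held fixed. Its Jacobian at $\tilde\theta$ is $(\bar I\,\mathrm{Id}+\Gamma-\Gamma)/\bar I=\mathrm{Id}$. Set
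$$\hat\theta=\tilde\theta+\frac1{n_2}\sum_{i\text{ in group }2}\Xi(x_i,y_i)-M(\tilde\theta).$$
When $\psi=\Pi_js$, the function $\Xi$ is a polynomial of degree at most $j$ in $x$. So $\hat\theta$ is determined by the sums of $e_\alpha(x_i)$ and $y_ie_\alpha(x_i)$ over each group, for $|\alpha|\le j$.

**Bias.** We have $\|\Gamma\|_{\mathrm{op}}\le K$, the function $\rho''$ is bounded, and $\psi$ has polynomial growth. By the Hölder and Khintchine inequalities, all second derivatives of $M$ along unit directions have norm at most $K$. Given $(\theta,\tilde\theta)$, the bias is therefore
$$\tilde\theta-\theta+M(\theta)-M(\tilde\theta)=O(\|\tilde\theta-\theta\|^2).$$
Its expected square is $o(m/n)$, by (14).

**Variance.** In probability, $\|\theta\|\to1$, $\max_i|\theta_i|\to0$ and $\|\tilde\theta-\theta\|\to0$. The central limit theorem, with uniform integrability from Khintchine's inequality, gives
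$$\mathbb E_x\,\omega(\langle\tilde\theta,x\rangle)\to\bar I,\qquad \mathbb E_{(x,y)\mid\theta}\,\psi(\langle\tilde\theta,x\rangle,y)^2\to\bar I$$
in probability. Both quantities are bounded, so the convergence also holds in $L^2$.

The diagonal entries of $\Gamma$ all equal $\mathbb E_x\omega(\langle\tilde\theta,x\rangle)-\bar I$. The off-diagonal entries are Walsh coefficients of a bounded function, so their squares sum to $O(1)$ by Bessel's inequality. Thus $\mathbb E\|\Gamma\|_F^2=o(m)$, and
$$\mathbb E\|\Gamma H(\tilde\theta)^{-1}yx\|^2\le K\,\mathbb E\|\Gamma\|_F^2=o(m).$$
Since $\|x\|^2=m$, it follows that $\mathbb E\|\Xi\|^2=(1+o(1))m/\bar I$. The variance contribution is at most this quantity divided by $n_2=(1-o(1))n$, as required. ∎

### A.6 Proof of Proposition 1 (Two Rounds Suffice)

Let $e(x)=(e_\alpha(x))_{|\alpha|\le\nu}\in\{\pm1\}^M$, where $M=(1+o(1))N$. The two rounds compute
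$$v=\frac1n\sum_iy_ie(x_i),\qquad \hat\theta=v+\frac1n\sum_i\big(y_i-\langle v,e(x_i)\rangle\big)e(x_i).$$
Put $A_i=e(x_i)e(x_i)^\top-\mathrm{Id}$ and $z_i=y_ie(x_i)-\theta$. Both are centered given $f$, and
$$\hat\theta-\theta=\frac1n\sum_i\epsilon_ie(x_i)-\frac1{n^2}\sum_{i,l}A_iz_l.$$
The first term has mean square $\sigma^2M/n$.

For the second term, note that $\mathbb EA_i^2=(M-1)\mathrm{Id}$ and $\mathbb E\|z_i\|^2=O(M)$. Two terms with $i\ne l$ are orthogonal unless they have the same index set. Hence
$$\mathbb E\Big\|\sum_{i\ne l}A_iz_l\Big\|^2=O(n^2M^2).$$
On the diagonal, $\mathbb E[A_iz_i\mid f]=(M-1)\theta$ and $\mathbb E\|A_iz_i\|^2=O(M^3)$, so
$$\mathbb E\Big\|\sum_iA_iz_i\Big\|^2=O(n^2M^2+nM^3).$$
Since $n\gg M$, the second term has mean square $O(M^2/n^2)=o(M/n)$. The mean squared error is therefore $(1+o(1))\sigma^2N/n$. Theorem 2(c) and (U) complete the proof. ∎
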